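\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\dist}{dist}

\title{Wait, Then Perturb: A Short Proof that\\
Robust Horizon Independence Requires Multistability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent agent that sees a cue once and acts on it much later has to protect the cue from the errors of its own memory.
Bakija et al.\ (2026) proved that, on a compact memory space, doing so at every delay and under all small perturbations forces the memory dynamics to have two disjoint attractors.
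We give a self-contained proof of their theorem in two short steps.
The attractors are the limit sets of the states reachable from each cue: one further perturbation reaches any state near such a limit set, so the set attracts a neighborhood of itself.
This classical idea of Conley removes the extension of the readout by continuity, the uniform separation estimate and the construction of compact trapping regions.
The theorem therefore holds with no regularity of the readout and no precision requirement.
With a pigeonhole argument added, correct decisions under a bounded number of arbitrarily rare perturbations already force multistability.
\end{abstract}

\section{Introduction}

In a partially observable Markov decision process (POMDP), the observation that determines the right action may have disappeared long before the action is due. A recurrent policy bridges the gap with a memory of fixed size. \citet{bakija2026} call such a policy \emph{delay-horizon independent} (DHI) when it is optimal at all delays and its cost stays bounded as the delay grows. Their central result, Theorem~3.9, identifies the dynamics that this requires: if DHI survives all small perturbations of the memory update, then the update is multistable.

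Their proof starts by closing the set of states reachable from each cue. Three of its four steps then establish properties of these closures: the readout is constant on each, they are a positive distance apart, and each is mapped into its own interior. The fourth step invokes, without proof, the fact that such a trapping region contains an attractor.

Most of that work can be avoided. Before they are closed, the reachable sets of cues that call for different actions are plainly disjoint. It is therefore enough to find an attractor inside each of them, and its limit set is one. The idea comes from the theory of chain recurrence \citep{conley1978}; Appendix~\ref{app:related} gives the credits in detail. This note makes two contributions.

\textbf{The theorem has a two-step proof.} One step checks the elementary properties of a limit set, and the other applies a single perturbation. Nothing is assumed beyond basic facts about compact sets. The conclusion includes strict invariance, uniform attraction and an explicit neighborhood of each attractor.

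\textbf{Most of the hypotheses can be dropped.} The proof uses neither the continuity of the readout nor cost independence. A short extension dispenses with the readout altogether and needs only finitely many perturbed steps, spaced as widely as one likes.

\section{Delay-horizon independence under perturbation}
\label{sec:setting}

We recall the model of \citet{bakija2026} (Section~\ref{sec:model}), and then the notions that appear in their theorem (Section~\ref{sec:notions}).

\subsection{Cues, memory and realizations}
\label{sec:model}

At time $0$ the agent observes a cue $\sigma$ from a finite set $\Sigma$ and encodes it as a memory state $h_0(\sigma)\in\cH\subset\R^d$. Later observations say nothing about $\sigma$. At a horizon $T\geq T_{\min}$ the agent receives a decision observation $o$, and the optimal action is $a^*(\sigma,o)$ whatever the value of $T$. Two cues belong to the same class, written $[\sigma]=[\sigma']$, when $a^*(\sigma,\cdot)=a^*(\sigma',\cdot)$.

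While the agent waits, its memory nominally follows the \emph{idle map} $f\colon\cH\to\cH$, denoted $\Phi_{\bar x}$ in the original paper. As in that paper, the update caused by the decision observation is counted as part of the policy, so the decision is $\pi(h_T,o)$. Neighborhoods are always relative to $\cH$.

\begin{definition}[Realizations and reachable states]
For $\eta>0$, let $\cW_\eta$ be the set of all maps $g\colon\cH\to\cH$ with $\sup_{h}\|g(h)-f(h)\|\leq\eta$. A \emph{realization} is a sequence $(g_t)_{t\geq1}$ in $\cW_\eta$. From the cue $\sigma$, it visits the states $h_0=h_0(\sigma)$ and $h_t=g_t(h_{t-1})$. The \emph{reachable set} $\cR_\sigma$ consists of all states that some realization visits from $\sigma$.
\end{definition}

Reachable sets obey the rule
\begin{equation}
  h\in\cR_\sigma,\quad y\in\cH,\quad \|y-f(h)\|\leq\eta
  \quad\Longrightarrow\quad y\in\cR_\sigma .
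  \label{eq:kick}
\end{equation}
Indeed, we can follow a realization as far as $h$ and then apply $f$ with its value at $h$ changed to $y$. In particular, $f(\cR_\sigma)\subseteq\cR_\sigma$.

\subsection{Policies, readouts and attractors}
\label{sec:notions}

DHI has two parts. \emph{Decision independence} is optimality at each $T\geq T_{\min}$. \emph{Cost independence} bounds the memory, the computation per step and the precision uniformly in $T$; the last of these means that states carrying cues of different classes stay a positive distance apart.

\begin{definition}[Readout]
A \emph{readout} is a function $\psi$ on $\cH$ through which the policy accesses its memory, written $\pi=\bar\pi\circ\psi$. It is \emph{invariant along a realization} if $\psi(h_t)=\psi(h_0(\sigma))$ for all $t\geq0$, from each cue $\sigma$. It is \emph{separating} if $\psi(h_0(\sigma))\neq\psi(h_0(\sigma'))$ whenever $[\sigma]\neq[\sigma']$.
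\end{definition}

\begin{definition}[Attractors and multistability]
An \emph{attractor} is a nonempty compact set $A\subseteq\cH$ such that $f(A)=A$ and $\dist(f^n(h),A)\to0$ for all $h$ in some neighborhood of $A$. It attracts a set $R$ \emph{uniformly} if $\sup_{h\in R}\dist(f^n(h),A)\to0$. The map $f$ is \emph{multistable} if it has two disjoint attractors.
\end{definition}

\section{Memory dynamics for robust delay-horizon independence}

We first state the theorem and describe its attractors (Section~\ref{sec:main}). We then weaken the robustness that it asks for (Section~\ref{sec:sparse}). The complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Limit sets provide the attractors}
\label{sec:main}

For a nonempty set $R\subseteq\cH$ with $f(R)\subseteq R$, the \emph{limit set} of $R$ is
\[
  \omega(R)\coloneqq\bigcap_{n\geq1}\overline{f^n(R)} .
\]

\begin{theorem}[Robust DHI forces multistability]
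\label{thm:main}
Let $f$ be a continuous idle map on a compact set $\cH\subset\R^d$, let $\eta>0$, and let there be at least two classes of cues. Assume that some policy $\pi=\bar\pi\circ\psi$ is DHI under all realizations in $\cW_\eta$, and that $\psi$ is uniformly continuous, separating and invariant along all of them. Then $f$ is multistable.

More precisely, $A_\sigma\coloneqq\omega(\cR_\sigma)$ is an attractor for each cue $\sigma$. It uniformly attracts $\cR_\sigma$, which contains every state at distance less than $\eta$ from $A_\sigma$, and $A_\sigma\cap A_{\sigma'}=\emptyset$ whenever $[\sigma]\neq[\sigma']$. Of the assumptions on $\pi$ and $\psi$, only invariance and separation are needed.
\end{theorem}

The first paragraph is Theorem~3.9 of \citet{bakija2026}, and the second records what our proof gives. A limit set $\omega(R)$ is always compact and invariant, and it always attracts $R$. It is thus an attractor as soon as $R$ is a neighborhood of it. For $R=\cR_\sigma$ this is immediate from \eqref{eq:kick}, because a state close to $A_\sigma$ is close to $f(\cR_\sigma)$. The same inclusion $A_\sigma\subseteq\cR_\sigma$ keeps the attractors of different classes disjoint.

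\subsection{A few rare perturbations suffice}
\label{sec:sparse}

A state near a limit set can still be reached if we wait a long time before perturbing. This leads to a stronger statement, which is not needed for Theorem~\ref{thm:main}. Call a realization \emph{$(k,L)$-sparse} if at most $k$ of its maps differ from $f$, and each of these comes immediately after at least $L$ steps of $f$. Let $P$ be the largest number of points of $\cH$ with pairwise distances at least $\eta$. It is finite when $\cH$ is compact.

\begin{proposition}[Sparse perturbations force multistability]
\label{prop:sparse}
Let $f$ be a continuous idle map on a compact set $\cH\subset\R^d$, let $\eta>0$, let $L\geq1$ be an integer, and let there be at least two classes of cues. Assume that, along each $(P,L)$-sparse realization from each cue $\sigma$,
\begin{equation}
  \pi(h_T,\cdot)=a^*(\sigma,\cdot)\qquad\text{for all }T\geq T_{\min}.
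  \label{eq:correct}
\end{equation}
Then $f$ is multistable.
\end{proposition}

\begin{remark}[The number of perturbations]
Let $f$ be the identity on $[0,1]$, encode two cues as $0$ and $1$, and decide by comparing the memory with $1/2$. This policy withstands any $k<1/(2\eta)$ perturbations. Yet $f$ is not multistable, since an attractor of the identity is open and closed, and so equals $[0,1]$. Here $P=\lfloor1/\eta\rfloor+1$. As $\eta\to0$, the bound $P$ is therefore optimal in general up to a factor of two.
\end{remark}

\section{Discussion}

Robust memory requires multistability because the states reachable from a cue form a neighborhood of their own limit set. The policy enters only to ensure that cues of different classes lead to different states. In particular, a discontinuous decoder with unlimited precision cannot replace the second attractor.

\textbf{Limitations.} \textit{On the perturbation model.} We use the worst-case model of \citet{bakija2026}, in which the memory can be moved in any direction within $\cH$. Perturbations that act only through the inputs of a given network may be less powerful. \textit{On the scope.} This note concerns the necessity theorem. The readout characterization and the results on unperturbed monostable and multistable maps in the original paper are neither used nor reproved.

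\appendix

\section{Related Work}
\label{app:related}

\paragraph{Robust memory in recurrent networks.}
The model and the theorem are due to \citet{bakija2026}, and theirs is the only earlier proof of it that we know. We keep two of its ingredients: the set of states reachable from a cue, and the modification of $f$ at one point that justifies \eqref{eq:kick}. For state tracking, \citet{chung2026} find a related obstruction: an affine update that fixes the representations of all symbolic states cannot reduce errors along the directions between them.

\paragraph{Attractors from perturbed orbits.}
\citet{conley1978} defined an attractor of a flow as the limit set of one of its neighborhoods, and obtained attractors from the points reachable by small jumps separated by long waits. Our proof is that idea, reduced to what Theorem~\ref{thm:main} needs, and we claim no new principle of dynamics. For maps, \citet{mcgehee1988} builds attractor blocks from pseudo-orbits, and \citet{norton1995} gives an account of Conley's theory. For semiflows, see \citet{hurley1995}. The properties of limit sets in Step~1 below are standard; compare \citet[Lemmas~2.5 and~2.6]{blumenthal2017}. We have not seen the bound of Proposition~\ref{prop:sparse} stated elsewhere, although packing arguments of this kind are routine.

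\section{Additional theoretical material}

\subsection{Deferred proofs}
\label{app:proofs}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Step 1.} Let $R\subseteq\cH$ be nonempty with $f(R)\subseteq R$. The sets $K_n\coloneqq\overline{f^n(R)}$ are nonempty, compact and decreasing. Hence $A\coloneqq\omega(R)=\bigcap_nK_n$ is nonempty and compact, and
\begin{equation}
  \text{every sequence $y_n\in K_n$ has a subsequence converging to a point of $A$.}
  \label{eq:sub}
\end{equation}
Taking $y_n$ to be a point of $K_n$ farthest from $A$ shows that the nonincreasing sequence $\max_{y\in K_n}\dist(y,A)$ tends to $0$. So $A$ attracts $R$ uniformly. By continuity and compactness $f(K_n)=K_{n+1}$, so $f(A)\subseteq A$. Conversely, any $a\in A$ equals $f(y_n)$ with $y_n\in K_n$ for every $n$, and \eqref{eq:sub} gives $b\in A$ with $f(b)=a$. Thus $f(A)=A$.

\emph{Step 2.} Apply Step~1 to $R=\cR_\sigma$, and let $y\in\cH$ satisfy $\dist(y,A_\sigma)<\eta$. Since $A_\sigma\subseteq\overline{f(\cR_\sigma)}$, some $h\in\cR_\sigma$ has $\|y-f(h)\|<\eta$, so $y\in\cR_\sigma$ by \eqref{eq:kick}. Therefore $\cR_\sigma$ is a neighborhood of $A_\sigma$, and $A_\sigma$ is an attractor. By invariance, $\psi$ equals $\psi(h_0(\sigma))$ on $\cR_\sigma\supseteq A_\sigma$. By separation, $A_\sigma$ and $A_{\sigma'}$ are disjoint whenever $[\sigma]\neq[\sigma']$.
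\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:sparse}}

\begin{proof}
Increasing $L$ only weakens the hypothesis, so assume $L\geq T_{\min}$. Fix a cue $\sigma$. For $k\geq0$, let $R_k$ be the set of states visited from $\sigma$ by $(k,L)$-sparse realizations. These sets are nonempty and increase with $k$. They satisfy $f(R_k)\subseteq R_k$, because a realization stays sparse when all its maps after a given time are replaced by $f$. Step~1 above thus applies to the increasing sets $A_k\coloneqq\omega(R_k)$. Put
\[
  N_k\coloneqq\{y\in\cH\mid\dist(y,A_k)<\eta\}.
\]

\emph{Step 1.} Let $y\in N_k$. Since $A_k\subseteq\overline{f^{L+1}(R_k)}$, some $h\in R_k$ has $\|y-f^{L+1}(h)\|<\eta$. Follow a $(k,L)$-sparse realization to $h$, apply $f$ for $L$ steps, perturb the next step so that it lands on $y$, and use $f$ from then on. This realization is $(k+1,L)$-sparse and visits $y$ at a time greater than $T_{\min}$. Hence $N_k\subseteq R_{k+1}$. If $k<P$, then \eqref{eq:correct} also gives $\pi(y,\cdot)=a^*(\sigma,\cdot)$.

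\emph{Step 2.} Some $k<P$ satisfies $A_{k+1}\subseteq N_k$. Otherwise, choose $a_0\in A_0$ and $a_{k+1}\in A_{k+1}\setminus N_k$ for $0\leq k<P$. For $j\leq k$ we have $a_j\in A_k$, so $\|a_{k+1}-a_j\|\geq\eta$. These $P+1$ points contradict the definition of $P$.

For such a $k$, the open set $N_k$ satisfies $A_{k+1}\subseteq N_k\subseteq R_{k+1}$. So $A_{k+1}$ is an attractor, and $\pi(y,\cdot)=a^*(\sigma,\cdot)$ at each of its points $y$. The attractors obtained from cues of different classes are therefore disjoint.
\end{proof}

\subsection{Comparison with the original proof}

The table lists the four steps of \citet[Appendix~D.1]{bakija2026} and what takes their place in the proof of Theorem~\ref{thm:main}.

\begin{center}
\begin{tabular}{p{0.47\textwidth}p{0.43\textwidth}}
\toprule
Original step & Here\\
\midrule
1. Extend the value of $\psi$ from $\cR_\sigma$ to $\overline{\cR_\sigma}$ by continuity.
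& Not needed: $\psi$ is evaluated only at reachable states.\\[2pt]
2. Separate the closures by uniform continuity.
& Not needed: disjointness is enough.\\[2pt]
3. Extend \eqref{eq:kick} to the closure, to obtain a compact trapping region.
& Rule \eqref{eq:kick} is used as it stands.\\[2pt]
4. Invoke the existence of an attractor in a trapping region.
& Step~1 proves the required facts for any forward invariant set.\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{A boundary case that disappears.} The third original step needs some care, because \eqref{eq:kick} can fail for the closure. In the Euclidean plane, let $\cH=([0,2]\times\{0\})\cup\{(1,1)\}$, $f(s,0)=(s/2,0)$, $f(1,1)=(1,1)$ and $\eta=1$. The set reachable from the origin is $[0,2)\times\{0\}$. Its closure contains $(2,0)$ but not $(1,1)$, although $\|(1,1)-f(2,0)\|=\eta$. Any smaller radius repairs the original argument, so its conclusion is unaffected. The question does not arise in our proof, where \eqref{eq:kick} is applied only to states that are actually reached.

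\end{document}
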